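\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\He}{\mathrm{He}}
\newcommand{\pool}{\widehat\theta_N}

\title{Limits of Single-Round Federated Inference\\ from Derivatives at Local Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several single-round federated methods ask each site for its local estimator and the derivatives of its criterion through order $r\ge2$ at that point. We determine how closely any central server can approach the pooled-data estimator from these summaries. Consider $K\to\infty$ sites of size $n$, with $K$ at most polynomial in $n$ and a common parameter of fixed dimension. Over smooth criteria with bounded derivatives and strongly concave expectations, the minimax error has order $n^{-r/2}K^{-1/2}+n^{-\lceil r/2\rceil}$, and the Taylor surrogate attains it. In the worst case, third- and fourth-order summaries therefore both allow asymptotic equivalence to the pooled estimator exactly when $K=o(n^3)$. The hard example is not a correctly specified likelihood, and we show that model structure can break the barrier. For correctly specified logistic regression with bounded, nondegenerate, site-specific covariates and $r\ge3$, a corrected surrogate attains error $O_P(n^{-(r-1)/2}K^{-1/2}+n^{-r})$ from the same summaries. Third derivatives then suffice for $K=o(n^5)$, and fourth derivatives for $K=o(n^7)$.
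\end{abstract}

\section{Introduction}

When records cannot leave the institutions that hold them, every exchange of summaries has an administrative cost, and analyses that finish in one round are attractive. In a common design, each site maximizes its own criterion and reports the maximizer together with some derivatives at that point. Two derivatives give information-weighted meta-analysis. Chen et al.~\cite{chen} and Montagnani, Coolen and Jonker~\cite{mcj} add the third derivative, and Zhang~\cite{zhang} adds the fourth. Zhang proves that a cubic surrogate and its calibrated version lie within $O_P(d_N^3)$ and $O_P(d_N^4)$ of the pooled estimator, where $d_N$ is the largest distance from an expansion point to that estimator, and proposes continuing to arbitrary order.

These guarantees concern particular aggregation rules. They do not say whether the error is due to the rule or to the summaries, and the size of the Taylor remainder does not decide the matter. One summary says little about the first omitted derivative. The coordinator, however, receives many summaries, taken at points scattered around the true parameter. It could regress the reported derivatives on the reported estimators, or exploit any other feature of their joint distribution. A lower bound has to defeat all such devices.

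The number of sites that a single round can tolerate has been studied mainly through upper bounds. With $K$ sites of size $n$, averaging local estimators works for $K=o(n)$~\cite{zdw,rn}, and bias corrections computed at the sites extend this to $K=o(n^2)$~\cite{zdw,gc}. The rates in total sample size in~\cite{zhang} rest on $d_N=o_P((nK)^{-1/4})$, which in regular problems confines $K$ to $o(n)$. The closest lower bound we know is that of Liu and Ihler~\cite{li}. It covers smooth combinations of a fixed number of local maximum likelihood estimators, without derivatives, and builds on the theory of information loss of Fisher and Efron~\cite{fisher,efron}. Other single-round methods change the message, using multiresolution encodings~\cite{ssg} or global polynomial approximations~\cite{hab}. Here the message is held fixed and only the coordinator varies.

We make three contributions, under the conditions of Section~\ref{sec:theory}. First, we bound the error of the order-$r$ Taylor surrogate by
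\begin{equation}\label{eq:rho}
\rho_r=n^{-r/2}K^{-1/2}+n^{-\lceil r/2\rceil}
\end{equation}
for every polynomial number of sites. Second, and mainly, we show that no coordinator improves on $\rho_r$ over this class of criteria, even for identically distributed sites. Thus the central-server estimators of~\cite{zhang} are rate optimal, and passing from an odd order to the next even order does not increase the number of sites that can be tolerated. Third, we show that in correctly specified logistic regression the same summaries can be used better. For $r\ge3$, a corrected surrogate lowers the term $n^{-\lceil r/2\rceil}$ to $n^{-r}$, at the price of a factor $\sqrt n$ in the term that decreases with $K$.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:methods} defines the estimators. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the Appendix.

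\section{Preliminaries}\label{sec:prelim}

\subsection{Federated statistical setting}

Site $k$ holds observations $X_{1k},\ldots,X_{nk}$, and $N=nK$. The parameter ranges over a fixed closed ball $\Theta\subset\R^p$. For a known criterion $m$, put
\[
M_k(\theta)=\frac1n\sum_{i=1}^n m(X_{ik};\theta),\qquad g_k=\nabla M_k .
\]
Let $T_k$ maximize $M_k$ over $\Theta$, and let the pooled estimator $\pool$ maximize $\sum_kM_k$. For a fixed integer $r\ge2$, the \emph{order-$r$ summary} of site $k$ is
\[
J_k=\bigl(T_k,\ M_k(T_k),\ DM_k(T_k),\ \ldots,\ D^rM_k(T_k)\bigr).
\]
A \emph{coordinator} is any measurable, possibly randomized, function of $J_1,\ldots,J_K$. It may depend on $n$, $K$ and $m$. This is the central-server setting of~\cite{zhang}, with the summaries transmitted exactly.

\subsection{Single-round surrogate inference}

The order-$r$ Taylor surrogate replaces each $M_k$ by its Taylor polynomial of degree $r$ at $T_k$. The gradient of that polynomial is
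\begin{equation}\label{eq:G}
G_k(\theta)=\sum_{j=0}^{r-1}\frac1{j!}D^jg_k(T_k)\bigl[(\theta-T_k)^{\otimes j}\bigr].
\end{equation}
The quadratic and cubic surrogates of~\cite{chen,zhang} are the cases $r=2$ and $r=3$. Their calibrated estimators use summaries of order $r=3$ and $r=4$, respectively. Calibration starts from the estimator of order $r-1$, expands the order-$r$ surrogate to degree $r-1$ around it, and moves to the nearby local maximizer of that expansion. Throughout, $r$ denotes the highest derivative transmitted.

\section{Aggregation of Derivative Summaries}\label{sec:methods}

\subsection{Estimating equations}

Let $\psi_k$ be an approximation to $g_k$ that can be computed from $J_k$. Put
\[
U(\theta)=\frac1K\sum_{k=1}^K\psi_k(\theta),\qquad
\cB=\{\theta:\|\theta-T_1\|\le n^{-1/2}\log n\}.
\]
The estimator \emph{based on} $\psi_k$ is a minimizer of $\|U\|$ over $\cB$. In the cases below it is, with probability tending to one, the unique zero of $U$ in $\cB$. The choice $\psi_k=G_k$ gives the Taylor estimator $\widetilde\theta_r$, which is then the local maximizer of the surrogate. Calibration steps are also taken within $\cB$.

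\subsection{A corrected surrogate for logistic regression}

In logistic regression, the derivatives of order two and higher do not involve the responses. They are derivatives of a single function, which also generates the cumulants of the score. The bias of $G_k$ is therefore a series in derivatives of that function, some of which were not transmitted. Since $T_k$ is nearly Gaussian, integration by parts exchanges a missing derivative for a transmitted one multiplied by a Hermite polynomial in $\sqrt n(T_k-\theta)$. Appendix~\ref{app:logistic} turns this into a finite algorithm, whose output is a correction to $G_k$ depending only on $p$ and $r$. We write $\theta^\star_r$ for the estimator based on the corrected function.

For $p=1$ and $r=3$, let $u=T_k-\theta$, $H=-\ddot M_k(T_k)$ and $S=-\dddot M_k(T_k)$. When $T_k$ is interior, the algorithm replaces $G_k(\theta)=Hu-Su^2/2$ by
\begin{equation}\label{eq:scalar}
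\psi_k(\theta)=Hu-\frac{Su^2}{8}-\frac{3S}{8nH}+\frac{17S^2u}{96nH^2}-\frac{5S^3}{192n^2H^4}.
\end{equation}
The mean at the true parameter drops from $O(n^{-2})$ to $O(n^{-3})$.

Adjusting an estimating function to reduce bias goes back at least to Firth~\cite{firth}, and the Gaussian identity is that of Stein~\cite{stein}. Higher-order bias corrections for many small groups are also known in panel data~\cite{dj}, where the individual observations are available. The difficulty here is to remove bias terms involving derivatives that the coordinator never sees.

\section{Statistical Theory}\label{sec:theory}

Limits are taken as $n\to\infty$. The distributions may depend on $n$ and on the site, but $p$, $r$ and the positive constants $\nu,c_0,C_0$ below are fixed.

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=*]
\item The $N$ observations are independent, $K\to\infty$, and $K\le n^\nu$.
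\item The derivatives of $\theta\mapsto m(x;\theta)$ of orders $1,\ldots,r+2$ are continuous and bounded by $C_0$ on $\Theta$, for all $x$.
\item There is $\theta_0\in\Theta$, at distance at least $c_0$ from the boundary, such that $Eg_k(\theta_0)=0$ and $-E\nabla g_k(\theta)\succeq c_0I$ for all $k$ and all $\theta\in\Theta$.
\end{enumerate}

These conditions are more restrictive than those of~\cite{zhang} in requiring bounded derivatives, strong concavity on $\Theta$, equal site sizes and no nuisance parameters. This narrows our upper bounds and strengthens our lower bound.

\subsection{Minimax approximation to the pooled estimator}

\begin{theorem}[Taylor rate]\label{thm:upper}
Under C1--C3, for every $r\ge2$,
\[
\widetilde\theta_r-\pool=O_P(\rho_r).
\]
For $r\in\{3,4\}$, the central-server calibrated estimator that uses order-$r$ summaries satisfies the same bound.
\end{theorem}

\begin{theorem}[Lower bound for every coordinator]\label{thm:lower}
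Fix $p\ge1$, $r\ge2$, $\nu>0$, and a sequence $K\to\infty$ with $K\le n^\nu$. On the unit ball $\Theta$ there is a fixed, strongly concave, polynomial criterion $m$ with the following property. There are a law $P$, laws $P'_n$ and a constant $c>0$ such that C1--C3 hold when all observations are i.i.d.\ from $P$, or all from $P_n'$, and
\[
\liminf_{n\to\infty}\ \inf_{\check\theta}\ \max_{\mathbb P\in\{P,P_n'\}}\
\mathbb P\bigl(\|\check\theta-\pool\|>c\rho_r\bigr)\ge0.4 .
\]
The infimum is over all coordinators that receive the order-$r$ summaries.
\end{theorem}

The proof rests on the fact that a smooth near-identity function of a sample mean is, up to any prescribed power of $1/n$ in total variation, itself a sample mean (Lemma~\ref{lem:mean}). Taylor truncation at the local estimator acts on the coefficients of a polynomial criterion as such a function. Hence the truncated criteria generated by $P$ cannot be distinguished from complete criteria generated by another law $P_n'$. Moment matching is a familiar tool for lower bounds~\cite{lns}. Here the matched moments are those of the summaries, and the matching must be achieved by choosing the law of a single observation.

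\begin{cor}[Number of sites]\label{cor:sites}
Fix $r\ge2$ and a sequence $K$ as in C1. A coordinator satisfying $\sqrt N(\check\theta-\pool)=o_P(1)$ for all problems obeying C1--C3 exists if and only if
\[
K=o\bigl(n^{2\lceil r/2\rceil-1}\bigr).
\]
If $K/n^{2\lceil r/2\rceil-1}\to\infty$, no coordinator is $\sqrt N$-consistent for $\theta_0$ in all such problems.
\end{cor}

Since $\rho_3/\rho_4\asymp1+\sqrt{n/K}$, the fourth derivative improves the minimax rate only while $K=o(n)$.

\subsection{Logistic regression}

The next condition implies C2 and C3 for every $r$, with different constants.

\begin{enumerate}[label=\textbf{C4.},leftmargin=*]
\item The criterion is $m((x,y);\theta)=yx^\top\theta-\log(1+e^{x^\top\theta})$. The covariates are fixed, with $\|x_{ik}\|\le C_0$ and $n^{-1}\sum_ix_{ik}x_{ik}^\top\succeq c_0I$ at every site. The response $y_{ik}$ is Bernoulli with log odds $x_{ik}^\top\theta_0$, where $\theta_0\in\Theta$ is at distance at least $c_0$ from the boundary.
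\end{enumerate}

The designs may otherwise differ arbitrarily, and are unknown to the coordinator. Intercepts and discrete covariates are allowed. Random covariates that satisfy these bounds with probability tending to one are covered by conditioning.

\begin{theorem}[Corrected surrogate]\label{thm:logistic}
Under C1 and C4, for every $r\ge3$,
\[
\theta^\star_r-\pool=O_P\bigl(n^{-(r-1)/2}K^{-1/2}+n^{-r}\bigr).
\]
In particular, $\sqrt N(\theta^\star_r-\pool)=o_P(1)$ whenever $K=o(n^{2r-1})$.
\end{theorem}

The gain over the Taylor estimators is real in this model. Appendix~\ref{app:scalar} gives a logistic example in which $\widetilde\theta_3$, $\widetilde\theta_4$ and the fourth-order calibrated estimator all have error of exact order $n^{-2}$ once $K/n\to\infty$. Table~\ref{tab:rates} compares the rates. The corrected bound is the smaller one for $K\gg n^2$ when $r=3$, and for $K\gg n$ when $r=4$.

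\begin{table}[ht]
\centering\small
\begin{tabular}{cllll}
\toprule
&\multicolumn{2}{c}{General criteria (minimax)}&\multicolumn{2}{c}{Logistic regression (upper bound)}\\
$r$&Error&Sites&Error&Sites\\
\midrule
2&$n^{-1}$&$o(n)$&--&--\\
3&$n^{-3/2}K^{-1/2}+n^{-2}$&$o(n^3)$&$n^{-1}K^{-1/2}+n^{-3}$&$o(n^5)$\\
4&$n^{-2}$&$o(n^3)$&$n^{-3/2}K^{-1/2}+n^{-4}$&$o(n^7)$\\
\bottomrule
\end{tabular}
\caption{Distance to the pooled estimator from order-$r$ summaries, and the range of $K$ in which that distance is $o_P(N^{-1/2})$.}
\label{tab:rates}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Under C1--C3, the error of the Taylor surrogate is a property of the summaries, and no other aggregation rule improves its worst-case rate. In correctly specified logistic regression, part of that error is due to the rule. There, corrected third-order summaries support more sites than the fourth-order Taylor procedure does.

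The lower bound concerns derivatives at local estimators. It does not cover other messages or leading-site coordination, and its constant depends on the exponent $\nu$. Its criterion is not the log-likelihood of the data, so it does not determine the best rate for correctly specified models such as Cox regression. We do not claim that the exponent in Theorem~\ref{thm:logistic} is optimal, and we have not studied the finite-sample behavior of the correction.

\begin{thebibliography}{99}\small
\bibitem{bg} R.~N. Bhattacharya and J.~K. Ghosh. On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.}, 6:434--451, 1978.
\bibitem{chen} Y.~Chen et al. Manuscript on single-round distributed inference, as described in~\cite{zhang}.
\bibitem{dj} G.~Dhaene and K.~Jochmans. Split-panel jackknife estimation of fixed-effect models. \emph{Rev. Econ. Stud.}, 82:991--1030, 2015.
\bibitem{efron} B.~Efron. Defining the curvature of a statistical problem. \emph{Ann. Statist.}, 3:1189--1242, 1975.
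\bibitem{firth} D.~Firth. Bias reduction of maximum likelihood estimates. \emph{Biometrika}, 80:27--38, 1993.
\bibitem{fisher} R.~A. Fisher. Theory of statistical estimation. \emph{Proc. Cambridge Philos. Soc.}, 22:700--725, 1925.
\bibitem{gc} J.~Gu and S.~X. Chen. Distributed statistical inference under heterogeneity. \emph{J. Mach. Learn. Res.}, 24(387):1--57, 2023.
\bibitem{hab} J.~Huggins, R.~Adams, and T.~Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In \emph{NeurIPS}, 2017.
\bibitem{jm} G.~S. James and A.~J. Mayne. Cumulants of functions of random variables. \emph{Sankhy\=a A}, 24:47--54, 1962.
\bibitem{ls} V.~P. Leonov and A.~N. Shiryaev. On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.}, 4:319--329, 1959.
\bibitem{lns} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.
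\bibitem{li} Q.~Liu and A.~Ihler. Distributed estimation, information loss and exponential families. In \emph{NeurIPS}, 2014.
\bibitem{mcj} L.~Montagnani, A.~C.~C. Coolen, and M.~A. Jonker. An accurate and single-communication federated inference algorithm. arXiv:2608.27063, 2026.
\bibitem{rn} J.~Rosenblatt and B.~Nadler. On the optimality of averaging in distributed statistical learning. \emph{Inf. Inference}, 5:379--404, 2016.
\bibitem{ssg} S.~Salehkaleybar, A.~Sharifnassab, and S.~J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{stein} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151, 1981.
\bibitem{zhang} J.~Zhang. Enhancing federated learning methods with third-order optimization. arXiv:2611.39291, 2026.
\bibitem{zdw} Y.~Zhang, J.~Duchi, and M.~Wainwright. Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.}, 14:3321--3363, 2013.
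\end{thebibliography}

\appendix
\section{Proofs of the Main Results}

Throughout, $h=n^{-1/2}$ and $Z_k=(T_k-\theta_0)/h$. Constants $c,C>0$ may change between occurrences and do not depend on $n$, $K$ or $k$.

\subsection{Convergence Rate of the Taylor Estimator}

\begin{lem}[Localization]\label{lem:local}
Assume C1--C3 and put $I_k=-E\nabla g_k(\theta_0)$. For each $k$, outside an event of probability at most $Ce^{-cn}$, we have $g_k(T_k)=0$ and $-\nabla g_k\succeq c_0I/2$ on $\Theta$. Moreover,
\[
P(\|Z_k\|>t)\le Ce^{-ct^2},\qquad \pool-\theta_0=O_P(N^{-1/2}),
\]
and $T_k-\theta_0-I_k^{-1}g_k(\theta_0)$ is $O(h^2)$ in $L^q$ for every fixed $q$.
\end{lem}

\begin{proof}
Apply Hoeffding's inequality to $\nabla g_k$ on a fixed finite net of $\Theta$, and extend to $\Theta$ using C2. This gives the curvature bound. When that bound holds, $\|T_k-\theta_0\|\le2\|g_k(\theta_0)\|/c_0$. Hoeffding's inequality for $g_k(\theta_0)$ then shows that $T_k$ is interior except with probability $Ce^{-cn}$. It also gives the tail bound, since $\|Z_k\|\le C\sqrt n$ always. The same argument applies to the pooled criterion. Finally, when $g_k(T_k)=0$,
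\[
g_k(\theta_0)-I_k(T_k-\theta_0)=-\{\nabla g_k(\theta_0)+I_k\}(T_k-\theta_0)+O(\|T_k-\theta_0\|^2),
\]
and the right side is $O(h^2)$ in every $L^q$.
\end{proof}

\begin{lem}[Approximate scores]\label{lem:ee}
Assume C1--C3 and put $R_k=\psi_k-g_k$. Suppose that for some $s\ge1$, all $k$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:R}
\|R_k(\theta)\|+h\|\nabla R_k(\theta)\|\le Ch^{s+1}\bigl(1+\|T_k-\theta\|/h\bigr)^C .
\end{equation}
Then
\begin{equation}\label{eq:U}
U(\pool)=\frac1K\sum_kER_k(\theta_0)+O_P(h^{s+1}K^{-1/2}).
\end{equation}
With probability tending to one, the estimator based on $\psi_k$ is the unique zero of $U$ in $\cB$, and its distance from $\pool$ lies between $c\|U(\pool)\|$ and $C\|U(\pool)\|$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:local} and $K\le n^\nu$, with probability tending to one all $T_k$ and $\pool$ lie within $h\log n/3$ of $\theta_0$, and all sites satisfy the curvature bound. On this event, for large $n$, we have $\cB\subset\Theta$ and $U(\pool)=K^{-1}\sum_kR_k(\pool)$.

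The vectors $R_k(\theta_0)$ are independent, with second moments $O(h^{2s+2})$. Since $\pool-\theta_0=O_P(hK^{-1/2})$, the bound on $\nabla R_k$ shows that replacing $\pool$ by $\theta_0$ changes their average by $O_P(h^s\cdot hK^{-1/2})$. This proves~\eqref{eq:U}.

On $\cB$ we have $\nabla U=K^{-1}\sum_k\nabla g_k+O(h^s\log^Cn)$. Thus $\nabla U$ is bounded, and its symmetric part is at most $-cI$. Consequently
\[
c\|\theta-\theta'\|\le\|U(\theta)-U(\theta')\|\le C\|\theta-\theta'\|\qquad(\theta,\theta'\in\cB).
\]
A minimizer of $\|U\|$ is therefore within $C\|U(\pool)\|=O_P(h^2)$ of $\pool$, and so is interior to $\cB$. As $\nabla U$ is invertible, an interior minimizer is a zero. The remaining claims follow from the last display.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $\psi_k=G_k$, Taylor's theorem gives~\eqref{eq:R} with $s=r-1$. It remains to show $ER_k(\theta_0)=O(n^{-\lceil r/2\rceil})$, which for even $r$ follows from~\eqref{eq:R}. For any $r$, one more term of the expansion and Lemma~\ref{lem:local} give
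\[
R_k(\theta_0)=-\frac1{r!}\{ED^rg_k(\theta_0)\}\bigl[\{-I_k^{-1}g_k(\theta_0)\}^{\otimes r}\bigr]+O_{L^1}(h^{r+1}).
\]
Expand an $r$th moment of $g_k(\theta_0)$ as a sum over $r$-tuples of observations, centering each summand. Only tuples in which every observation occurs at least twice contribute, and there are $O(n^{\lfloor r/2\rfloor})$ of them. The moment is thus $O(n^{-\lceil r/2\rceil})$, which settles odd $r$.

Now let $r\in\{3,4\}$, let $U$ be the gradient of the order-$r$ surrogate, and let $v$ be the calibration step from $\widetilde\theta_{r-1}$. With probability tending to one, the calibration criterion is strongly concave on $\cB$, and its gradient at $\widetilde\theta_{r-1}$ is $U(\widetilde\theta_{r-1})$. Hence
\[
\|v\|\le C\|U(\widetilde\theta_{r-1})\|\le C\|\widetilde\theta_{r-1}-\widetilde\theta_r\|=O_P(h^{r-1}).
\]
The step ends in the interior of $\cB$, where the gradient of the calibration criterion vanishes. That gradient differs from $U$ by $O(\|v\|^{r-1})$. The calibrated estimator is therefore within $O_P(h^{(r-1)^2})$ of $\widetilde\theta_r$, and $h^{(r-1)^2}\le n^{-2}\le\rho_r$.
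\end{proof}

\subsection{The Lower Bound}

A bar denotes the mean of $n$ independent copies. The proof of the next lemma uses the cumulant estimate of James and Mayne~\cite{jm} and the method of Bhattacharya and Ghosh~\cite{bg} for expanding the law of a smooth function of a mean. We give the details because one of the laws varies with $n$.

\begin{lem}[A smooth function of a mean is nearly a mean]\label{lem:mean}
Let $Y\in\R^d$ have mean zero and a bounded density $f$ supported in a closed cube centered at $0$. Let $\Phi_\epsilon(y)\in\R^d$ be infinitely differentiable in $(y,\epsilon)$, for $y$ in that cube and $\epsilon$ near $0$, with $\Phi_0(y)=y$ and $\Phi_\epsilon(0)=0$. Fix an integer $M\ge1$. For every sufficiently small fixed $\epsilon>0$ and all large $n$, there is a random vector $Y'$, with density between $f/2$ and $3f/2$, such that
\[
\operatorname{TV}\bigl(\overline{Y'},\Phi_\epsilon(\overline Y)\bigr)=O(n^{-M}).
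\]
\end{lem}

\begin{proof}
Put $L=2M+1$ and $J=3L$. Let $\kappa_\alpha$ denote the cumulant with multi-index $\alpha$.

\emph{Step 1: the cumulants scale like those of a mean.} We claim that for $1\le|\alpha|\le J$,
\begin{equation}\label{eq:cum}
n^{|\alpha|-1}\kappa_\alpha\{\Phi_\epsilon(\overline Y)\}=c_\alpha(\epsilon)+O(n^{-1}),
\end{equation}
where $c_\alpha$ is continuous and $c_\alpha(0)=\kappa_\alpha(Y)$. Replacing $\Phi_\epsilon$ by its Taylor polynomial of degree $2J$ changes these cumulants by $O(E\|\overline Y\|^{2J+1})=O(n^{-J-1/2})$, which is negligible. By multilinearity, it suffices to consider a joint cumulant of $|\alpha|$ monomials in $\overline Y$.

The Leonov--Shiryaev formula~\cite{ls} writes this cumulant as a sum over those partitions of all the factors that link the monomials into one connected component. Each partition contributes the product of the joint cumulants of its blocks. A block of size $b$ contributes $n^{1-b}$ times a cumulant of $Y$, and connectedness forces $\sum(b-1)\ge|\alpha|-1$. This proves~\eqref{eq:cum}, with $c_\alpha(\epsilon)$ a polynomial in the Taylor coefficients of $\Phi_\epsilon$. At $\epsilon=0$, the left side of~\eqref{eq:cum} equals $\kappa_\alpha(Y)$.

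\emph{Step 2: choice of $Y'$.} Since $Y$ has a density, the linear map $\pi\mapsto(E\{Y^\alpha\pi(Y)\})_{|\alpha|\le J}$ is invertible on polynomials of degree at most $J$. Moments are polynomials in cumulants. Hence, for small $\epsilon$ and large $n$, there is a polynomial $\pi_n$, bounded by $1/2$ on the cube, such that $f(1+\pi_n)$ is a probability density whose cumulants through order $J$ equal the left sides of~\eqref{eq:cum}. Let $Y'$ have this density. Then
\[
V'=\overline{Y'}/h\qquad\text{and}\qquad V=\Phi_\epsilon(\overline Y)/h
\]
have the same moments through order $J$. Also, $EY'=O(h^2)$ and $\operatorname{Cov}Y'=\Sigma+O(h^2)$, where $\Sigma=D\Phi_\epsilon(0)\operatorname{Cov}(Y)D\Phi_\epsilon(0)^\top$. We take $\epsilon$ small enough that $\Phi_\epsilon$ is injective with invertible derivative, so $\Sigma$ is positive definite.

\emph{Step 3: both densities are nearly a Gaussian times a polynomial.} Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. We show that, uniformly on $\|v\|\le\log n$, the densities of $V$ and $V'$ both have the form
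\begin{equation}\label{eq:edge}
\varphi_\Sigma(v)\sum_{j<L}h^jq_j(v)+O(h^L\log^Cn),
\end{equation}
where $q_j$ is a polynomial of degree at most $3j$ with bounded coefficients.

Let $\chi$ be the characteristic function of $Y'$. The two-sided bound on its density gives $|\chi|\le(1+|\widehat f|)/2$ and $\int|\chi|^2\le C$. In particular $|\chi(\xi)|\le1-c\min(\|\xi\|^2,1)$, uniformly in $n$. Therefore
\[
\int_{\|\xi\|>\log n}|\chi(h\xi)|^n\,d\xi\le Cn^{d/2}e^{-c\log^2n}.
\]
For $\|\xi\|\le\log n$, Taylor's theorem gives
\[
n\log\chi(h\xi)=-\tfrac12\xi^\top\Sigma\xi+\sum_{1\le j<L}h^jp_j(\xi)+O(h^L\log^Cn),
\]
where $p_j$ has degree at most $j+2$ and bounded coefficients. The mean of $Y'$ is absorbed in $p_1$, and $\operatorname{Cov}Y'-\Sigma$ in $p_2$. Exponentiating and inverting the Fourier transform proves~\eqref{eq:edge} for $V'$, uniformly on $\R^d$.

The same argument gives such an expansion for $\overline Y/h$, with $\operatorname{Cov}Y$ in place of $\Sigma$. The density of $V$ is obtained from it by substituting $h^{-1}\Phi_\epsilon^{-1}(hv)$ and multiplying by the Jacobian. Expand both in $h$ on $\|v\|\le\log n$. The coefficients of $h^j$ have degrees at most $j+1$ and $j$, respectively. The Gaussian exponent becomes $-v^\top\Sigma^{-1}v/2$ plus terms $h^j$ times a polynomial of degree at most $j+2$. Collecting powers of $h$ proves~\eqref{eq:edge} for $V$.

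\emph{Step 4: comparison.} Both $V$ and $V'$ are bounded by $C\sqrt n$. By Hoeffding's inequality, they exceed $\log n$ in norm with probability at most $Ce^{-c\log^2n}$. Let $q$ be the difference of their two polynomial factors in~\eqref{eq:edge}, so that $\deg q\le J$. Equality of moments gives
\[
\int v^\alpha q(v)\varphi_\Sigma(v)\,dv=O(h^L\log^Cn)\qquad(|\alpha|\le J).
\]
The Gram matrix of these monomials under $\varphi_\Sigma$ is fixed and invertible, so the coefficients of $q$ are $O(h^L\log^Cn)$. Integrating~\eqref{eq:edge} bounds the total variation distance by $O(h^L\log^Cn)=O(n^{-M})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We treat $p=1$. For larger $p$, apply the construction to the first coordinate and add $-\sum_{j\ge2}\theta_j^2/2$ to the criterion.

\emph{The criterion.} Let $a=(r+1)^{-3}/4$, $\Theta=[-1,1]$, and
\[
m(x;\theta)=-\frac{\theta^2}{2}+\sum_{j=0}^{r+1}x_j\theta^j,\qquad x\in[-a,a]^{r+2}.
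\]
Then $3/4\le-\ddot m\le5/4$, and the maximizer in $\theta$ lies in $(-1/2,1/2)$. Since $m$ is affine in $x$, the local criterion is $m(\overline X_k;\cdot)$. Conditions C2 and C3 hold for i.i.d.\ data from any law on this cube, with constants depending only on $r$.

Write $x=(y,\epsilon)$ with $y=(y_0,\ldots,y_r)$, and let $\tau=\tau_\epsilon(y)$ be the maximizer. It is smooth in $(y,\epsilon)$, and $\tau_\epsilon(0)=0$. Define $\Phi_\epsilon$ by the polynomial identity
\begin{equation}\label{eq:trunc}
m\bigl((\Phi_\epsilon(y),0);\theta\bigr)=m\bigl((y,\epsilon);\theta\bigr)-\epsilon(\theta-\tau)^{r+1}.
\end{equation}
Explicitly,
\[
\Phi_\epsilon(y)_j=y_j-\epsilon\binom{r+1}{j}(-\tau)^{r+1-j},\qquad 0\le j\le r.
\]
For small $\epsilon$, this maps $[-a/2,a/2]^{r+1}$ into $[-a,a]^{r+1}$. The left side of~\eqref{eq:trunc} is then strictly concave with a critical point at $\tau$. Hence $(y,\epsilon)$ and $(\Phi_\epsilon(y),0)$ produce the same order-$r$ summary.

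\emph{The two laws.} Let $Y$ have i.i.d.\ coordinates with a bounded density on $[-a/2,a/2]$, mean zero, variance $\sigma^2$ and nonzero third moment. Apply Lemma~\ref{lem:mean} with $M>\nu$, and fix a sufficiently small $\epsilon>0$. Let $P$ be the law of $(Y,\epsilon)$ and $P_n'$ the law of $(Y',0)$. The total variation distance between the two laws of $(J_1,\ldots,J_K)$ is $O(Kn^{-M})=o(1)$.

Let $\theta^\circ$ maximize the average of the $K$ transmitted Taylor polynomials over $\Theta$. It is a function of the summaries. Under $P'_n$ the local criteria have degree at most $r$, so $\theta^\circ=\pool$. Under $P$ we have $\theta_0=0$. Averaging~\eqref{eq:trunc} over the sites and differentiating at $\pool$ gives
\begin{equation}\label{eq:gap}
|\theta^\circ-\pool|\ge\frac45\,\epsilon(r+1)h^r|\Gamma|,\qquad
\Gamma=\frac1K\sum_k\bigl(Z_k-\pool/h\bigr)^r .
\end{equation}

\emph{The size of the gap under $P$.} The first-order condition gives $\tau_\epsilon(y)=y_1+O(\|y\|^2)$. Let $W_k$ be $1/h$ times the mean of the coordinate $Y_1$ at site $k$. Then $(Z_k,W_k)$ converges in law, with all moments, to $(W,W)$, where $W\sim N(0,\sigma^2)$. Also $\pool/h=K^{-1}\sum_kW_k+O_P(h/K)$. With $\mu=EW^{r-1}$, the binomial theorem gives
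\[
\Gamma=\frac1K\sum_k\bigl(Z_k^r-r\mu W_k\bigr)+o_P(K^{-1/2}).
\]
Put $b_n=EZ_k^r$. By Lyapunov's theorem, $\sqrt K(\Gamma-b_n)$ converges to a centered normal law with variance $\operatorname{Var}(W^r-r\mu W)$, which is positive because $r\ge2$. For a nondegenerate normal variable $\zeta$, the probability that $|b+\zeta|\le\eta(1+|b|)$ tends to zero as $\eta\to0$, uniformly in $b\in\R$. Hence, for some $\eta>0$ and all large $n$,
\begin{equation}\label{eq:anti}
P\bigl\{|\Gamma|>\eta(|b_n|+K^{-1/2})\bigr\}\ge0.9 .
\end{equation}

If $r$ is even, $b_n\to EW^r>0$. If $r$ is odd, then $r\ge3$, and the first-order condition gives $\tau_\epsilon(y)=y_1+2y_1y_2+O(\|y\|^3)$. The coordinates of $\overline Y$ are independent and centered, so
\[
h^rb_n=E\bigl\{\overline Y_1^{\,r}(1+2r\overline Y_2)\bigr\}+O(h^{r+2})=E\overline Y_1^{\,r}+O(h^{r+2}).
\]
The leading part of $E\overline Y_1^{\,r}$ comes from partitions into one triple and $(r-3)/2$ pairs. It is a positive multiple of $h^{r+1}\sigma^{r-3}EY_1^3$, which is nonzero. For both parities, then, $h^r|b_n|\ge cn^{-\lceil r/2\rceil}$. By~\eqref{eq:gap} and~\eqref{eq:anti}, there is $c>0$ such that $\delta=c\rho_r$ satisfies
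\[
P(|\theta^\circ-\pool|>2\delta)\ge0.9\qquad\text{for all large }n.
\]

\emph{The two-point argument.} For any coordinator, the event $F=\{|\check\theta-\theta^\circ|>\delta\}$ depends only on the summaries and on independent randomization. Therefore
\[
P_n'(|\check\theta-\pool|>\delta)=P_n'(F)\ge P(F)-o(1),\qquad
P(|\check\theta-\pool|>\delta)\ge0.9-P(F),
\]
uniformly over coordinators. The larger of the two error probabilities is at least $0.45-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sites}]
We have
\[
\sqrt N\rho_r=n^{-(r-1)/2}+\bigl(K/n^{2\lceil r/2\rceil-1}\bigr)^{1/2}.
\]
The first assertion follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. The second follows from Theorem~\ref{thm:lower}, because $\pool-\theta_0=O_P(N^{-1/2})$ under both laws.
\end{proof}

\subsection{Construction and Rate of the Corrected Estimator}\label{app:logistic}

Fix a site and drop its index. Put $A(t)=n^{-1}\sum_i\log(1+e^{x_i^\top t})$ and $W=g(\theta_0)/h$. Under C4, each derivative of $A$ is bounded on $\Theta$, and so is $(\nabla^2A)^{-1}$. For $|\alpha|\ge2$ we have $\partial^\alpha M=-\partial^\alpha A$. The vector $W$ is centered, and its cumulants of order $|\alpha|\ge2$ are exactly
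\begin{equation}\label{eq:kappa}
\kappa_\alpha=h^{|\alpha|-2}\partial^\alpha A(\theta_0).
\end{equation}
This identity is where correct specification enters.

\paragraph{Notation.} Introduce indeterminates $a_\alpha$ for $|\alpha|\ge2$, and let $H$ be the symmetric matrix $(a_{e_i+e_j})$. Let $\cR$ be the ring of polynomials in the $a_\alpha$ with $|\alpha|\ge3$, whose coefficients are polynomials in the entries of $H$ and $H^{-1}$. A monomial $a_{\alpha_1}\cdots a_{\alpha_d}$ has \emph{degree} $d$ and \emph{weight} $\sum_j(|\alpha_j|-2)$. It is \emph{visible} if every $|\alpha_j|\le r$. Coefficients, and the further variables $z\in\R^p$, do not count toward degree or weight. Call $F\in\cR[z]$ \emph{odd} if, in each of its terms, the weight plus the total power of $z$ is odd.

For $F\in\cR[z]$, let $F\langle\theta\rangle$ be the statistic obtained by substituting
\[
a_\alpha=h^{|\alpha|-2}\partial^\alpha A(T),\qquad z=(T-\theta)/h .
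\]
If all monomials of $F$ are visible, this statistic is computable from the order-$r$ summary.

Let $\partial_i$ be the derivation of $\cR$ that annihilates the coefficients and sends $a_\alpha$ to $a_{\alpha+e_i}$ for $|\alpha|\ge3$. It preserves degree and raises weight by one. Define Hermite polynomials by
\[
\He_\beta(z)=(-1)^{|\beta|}e^{z^\top Hz/2}\,\partial_z^\beta e^{-z^\top Hz/2}.
\]
For $\zeta\sim N(0,H^{-1})$ and any polynomial $q$, integration by parts gives
\begin{equation}\label{eq:stein}
E\{q(\zeta)\He_\beta(\zeta)\}=E\{\partial_z^\beta q(\zeta)\}.
\end{equation}

\begin{lem}[Expansion of expectations]\label{lem:exp}
There is a linear map $\cE$, depending only on $p$, that sends $F\in\cR[z]$ to a formal series $\cE F=\sum_{w\ge0}Q_w$ with $Q_w\in\cR$ of weight $w$. For every $L$, uniformly under C4,
\[
EF\langle\theta_0\rangle=\sum_{w<L}Q_w(\kappa)+O(h^L),
\]
where $Q_w(\kappa)$ means that each $a_\alpha$ is replaced by $\kappa_\alpha$. Moreover:
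\begin{enumerate}[label=(\alph*)]
\item If all terms of $F$ have weight at least $w$, so do all terms of $\cE F$. If $F$ is odd, $\cE F$ has only odd weights.
\item If $Q\in\cR$ has degree $d$ and weight $w$, every term of $\cE(Q\He_\beta)-\partial^\beta Q$ either has degree greater than $d$, or has degree $d$ and weight greater than $w+|\beta|$.
\end{enumerate}
\end{lem}

\begin{proof}
On $\|W\|\le\log n$, for large $n$, the estimator $T$ is interior and solves $\nabla A(T)=\nabla A(\theta_0)+hW$. As asymptotic series in $h$,
\begin{equation}\label{eq:subs}
W_i=\sum_{|\gamma|\ge1}\kappa_{\gamma+e_i}\frac{Z^\gamma}{\gamma!},\qquad
h^{|\alpha|-2}\partial^\alpha A(T)=\sum_{\gamma}\kappa_{\alpha+\gamma}\frac{Z^\gamma}{\gamma!}.
\end{equation}
The first series has leading term $HW$ replaced by $HZ$ on its right side, where $H$ is evaluated at $\theta_0$; that is, $W=HZ$ at weight zero. It can therefore be solved for $Z$ weight by weight. Substitute the solution and the second series into $F$, expanding the inverse Hessian as a Neumann series. The part of each weight is a polynomial in $W$ with coefficients in $\cR$. Now replace each monomial in $W$ by its expectation, written as a polynomial in the cumulants~\eqref{eq:kappa}. The resulting formal series is $\cE F$.

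Weight equals the power of $h$. The inverse of $\nabla A$ has bounded derivatives of each order near $\nabla A(\theta_0)$. By Taylor's theorem, truncation below weight $L$ thus leaves an error $O(h^L(1+\|W\|)^C)$ on $\|W\|\le\log n$. All moments of $W$ are bounded. The complementary event has probability at most $Ce^{-c\log^2n}$, and on it all the quantities are bounded by a power of $n$. This proves the expansion.

None of these operations lowers weight or degree. Both identities in~\eqref{eq:subs}, and the formulas for moments in terms of cumulants, are compatible with the sign change
\[
(W,Z,\kappa_\alpha)\mapsto\bigl(-W,-Z,(-1)^{|\alpha|}\kappa_\alpha\bigr).
\]
This change negates an odd $F$ and multiplies a term of weight $w$ by $(-1)^w$. That proves (a).

For (b), the part of degree exactly $d$ is found by discarding every additional factor $\kappa_\alpha$ with $|\alpha|\ge3$. This makes the Hessian constant and $Z=H^{-1}W$ Gaussian with covariance $H^{-1}$. That part therefore equals
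\[
\sum_\gamma\frac{\partial^\gamma Q}{\gamma!}\,E\{\zeta^\gamma\He_\beta(\zeta)\}.
\]
By~\eqref{eq:stein}, only $\gamma\ge\beta$ contributes. The term $\gamma=\beta$ is $\partial^\beta Q$, and the others have larger weight.
\end{proof}

\begin{lem}[Reduction to transmitted derivatives]\label{lem:parts}
Let $r\ge3$, and let $Q\in\cR$ have degree $d$ and weight $w$, with $r-2\le w\le2r-3$. Then $Q$ is a finite sum $\sum_\beta\partial^\beta Q_\beta$, where each $Q_\beta$ is visible and has degree $d$ and weight $w-|\beta|\ge r-2$.
\end{lem}

\begin{proof}
It suffices to treat a monomial $Q$ that is not visible. Write $Q=Q'\,\partial^\beta a_\lambda$ with $|\lambda|=r$. The Leibniz rule, in adjoint form, gives
\[
Q=\sum_{\gamma\le\beta}(-1)^{|\gamma|}\binom\beta\gamma\,\partial^{\beta-\gamma}\bigl(a_\lambda\,\partial^\gamma Q'\bigr).
\]
Each nonzero $a_\lambda\partial^\gamma Q'$ has degree $d$ and weight at least $r-2$. The factor $\partial^\gamma Q'$ has weight at most $w-(r-2)\le r-1$. An invisible factor has weight at least $r-1$. Hence the only invisible monomials that can occur are $a_\lambda a_\mu$ with $|\mu|=r+1$.

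Write $\equiv$ for equality modulo linear combinations of $\partial_i(a_\sigma a_{\sigma'})$ with $|\sigma|=|\sigma'|=r$. Then
\[
a_\sigma\,a_{\sigma'+e_i}\equiv-a_{\sigma+e_i}\,a_{\sigma'}.
\]
So moving one index from the longer factor to the shorter one changes the sign. Starting from $a_\lambda a_\mu$, alternately move an original index of $\mu$ to the first factor and an original index of $\lambda$ to the second. After $2r+1$ moves the factors have been exchanged. Thus $a_\lambda a_\mu\equiv-a_\mu a_\lambda$, and so $a_\lambda a_\mu\equiv0$. Each $a_\sigma a_{\sigma'}$ is visible, of degree two and weight $2r-4\ge r-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
Fix a coordinate $i$ and put
\[
F_0=-\sum_{1\le|\gamma|\le r-1}a_{\gamma+e_i}\frac{(-z)^\gamma}{\gamma!}.
\]
When $T$ is interior, $hF_0\langle\theta\rangle$ is the $i$th coordinate of $G(\theta)$. The polynomial $F_0$ is visible and odd. If its sum is continued over all $|\gamma|\ge1$, the substitution~\eqref{eq:subs} returns $W_i$, whose expectation is zero. The added terms have weight at least $r-1$. By Lemma~\ref{lem:exp}(a), all terms of $\cE F_0$ therefore have odd weight at least $r-1$.

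Start from $F=F_0$. We maintain the property that $F$ is visible and odd, and that all terms of $F-F_0$ have weight at least $r-2$. By Lemma~\ref{lem:exp}(a), all terms of $\cE F$ then have odd weight at least $r-2$. As long as $\cE F$ has a term of weight at most $2r-3$, do the following.
\begin{enumerate}
\item Among such terms, find the least degree $d$ and then the least weight $w$ at that degree. Let $Q$ be the sum of the terms with this degree and weight.
\item Write $Q=\sum_\beta\partial^\beta Q_\beta$ by Lemma~\ref{lem:parts}.
\item Replace $F$ by $F-\sum_\beta Q_\beta\He_\beta$.
\end{enumerate}
The powers of $z$ in $\He_\beta$ have the parity of $|\beta|$, and $w$ is odd, so the stated property is preserved. By Lemma~\ref{lem:exp}(b), the step removes $Q$ from $\cE F$ and changes only terms whose pair (degree, weight) is lexicographically larger than $(d,w)$. There are finitely many pairs with $d\le w\le2r-3$, so the procedure stops. At that point all weights in $\cE F$ are odd and exceed $2r-3$. Hence
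\[
EF\langle\theta_0\rangle=O(h^{2r-1}).
\]

Carry this out for every coordinate, and define
\[
\psi_k(\theta)=G_k(\theta)+h(F-F_0)\langle\theta\rangle ,
\]
using the summary of site $k$. This is the function on which $\theta_r^\star$ is based. The terms of $F-F_0$ have weight at least $r-2$, so~\eqref{eq:R} holds with $s=r-2\ge1$. Since $Eg_k(\theta_0)=0$ and $T_k$ is interior outside an event of probability $Ce^{-cn}$,
\[
ER_k(\theta_0)=hEF\langle\theta_0\rangle+O(e^{-cn})=O(n^{-r}).
\]
Lemma~\ref{lem:ee} gives the stated rate. Multiplying it by $\sqrt N$ gives $n^{-(r-2)/2}+(K/n^{2r-1})^{1/2}$, which proves the last assertion.
\end{proof}

\subsection{The Scalar Case}\label{app:scalar}

Let $p=1$ and $r=3$, and rescale $\theta$ so that $\kappa_2=1$. Inverting the first series in~\eqref{eq:subs} gives
\[
Z=W-\tfrac12\kappa_3W^2+\bigl(\tfrac12\kappa_3^2-\tfrac16\kappa_4\bigr)W^3+\cdots.
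\]
Up to terms of higher weight,
\[
EZ=-\tfrac12\kappa_3,\qquad EZ^2=1+\tfrac{11}4\kappa_3^2-\kappa_4,\qquad EZ^3=-\tfrac72\kappa_3 .
\]
Through weight four, it follows that
\begin{align*}
\cE F_0&=-\tfrac38\kappa_5+\tfrac7{12}\kappa_3\kappa_4,\\
\cE\{a_3(z^2-H^{-1})\}&=\kappa_5-\tfrac52\kappa_3\kappa_4+\tfrac54\kappa_3^3,\\
\cE\{a_3^2zH^{-2}\}&=2\kappa_3\kappa_4-\tfrac52\kappa_3^3,\\
\cE\{a_3^3H^{-4}\}&=\kappa_3^3 .
\end{align*}
Adding the last three polynomials to $F_0$ with coefficients $3/8$, $17/96$ and $-5/192$ cancels all these terms. Multiplying by $h$ gives~\eqref{eq:scalar}. For $r=4$, the leading term of $\cE F_0$ is $\kappa_5/8$.

Finally, consider the intercept-only model at every site, with success probability $\pi$ and $v=\pi(1-\pi)$. The derivatives of $A$ at $\theta_0$ of orders two through five are $v$, $v(1-2\pi)$, $v(1-6v)$ and $v(1-2\pi)(1-12v)$. Undoing the rescaling gives
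\[
n^2EG_k(\theta_0)\longrightarrow
\begin{cases}
(1-2\pi)(5/24+v)/v,&r=3,\\
(1-2\pi)(1-12v)/(8v),&r=4.
\end{cases}
\]
Both limits are nonzero at $\pi=1/4$. By Lemma~\ref{lem:ee}, $\widetilde\theta_3-\pool$ and $\widetilde\theta_4-\pool$ then have exact order $n^{-2}$ whenever C1 holds and $K/n\to\infty$. The same is true of the fourth-order calibrated estimator, which is within $O_P(h^9)$ of $\widetilde\theta_4$.

\end{document}
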